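\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\expv}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inlsec}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\intuition}{\noindent\emph{Intuition.} }

\begin{document}

\title{A Short Soundness Proof for Qualitative and Quantitative Safety
Verification of DNN-Controlled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for Safety Verification}
\institute{}
\maketitle

\begin{abstract}
Barrier certificates reduce the safety of a system controlled by a deep neural
network (DNN) to local inequalities on one function. The soundness theorem of
Zhi, Wang, Liu, Ong and Zhang (CAV 2024) covers ten such proof rules, which give
qualitative guarantees, lower and upper bounds over finite and infinite horizons,
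and $k$-inductive variants. Its proof uses Ville's inequality, optional stopping,
Gronwall's inequality and Hoeffding's inequality for supermartingales. Known
dynamic-programming arguments simplify only some of the rules. We derive all the
quantitative bounds from one affine inequality and its reverse, proved together
by a single induction. No martingale, filtration or stopping time is needed. The
theorem also requires a correction, because three rules are false in part of
their stated range. We prove the stated bounds, with unchanged constants, in the
remaining range, and give counterexamples showing that the restrictions are
needed.
\end{abstract}

\section{Introduction}

A learned controller acts on noisy observations, so the system it controls is a
stochastic process, usually on a continuous state space. The probability that
this process avoids an unsafe set can rarely be computed exactly. A barrier
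certificate bounds it by means of inequalities that involve only one or a few
steps of the dynamics~\cite{kushner,prajna}.

Zhi et al.~\cite{zhi} collect ten rules of this kind into a framework in which
the certificates are neural networks, called neural barrier certificates (NBCs).
Their main theorem is soundness~\cite[Theorem~12]{zhi}: an NBC that meets the
conditions of a rule yields the guarantee attached to that rule. The content of
this theorem lies in the ten rules~\cite[Theorems~1--10]{zhi}. Each of the eight
quantitative rules is proved there by constructing a stopped process and
estimating it separately. Dynamic programming gives shorter proofs of three lower
bounds~\cite{laurenti,chen}, but the upper bounds and the $k$-inductive bounds
have been treated by other methods.

In this paper, we show that one induction suffices. After a change of variable,
each quantitative rule says that $h\le\rho Ph+d$ or $h\ge\rho Ph+d$ on the safe
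set, where $P$ is the one-step expectation. The corresponding recursion has an
explicit solution in terms of the finite-time safety probabilities. Comparing $h$
with this solution gives the bounds.

The soundness theorem cannot be proved exactly as printed, since Theorems~5, 6
and~7 of~\cite{zhi} have finite-state counterexamples. Theorem~\ref{thm:sound}
below is the printed statement with three explicit parameter ranges removed. In
addition, the printed conditions of Theorems~3 and~10 of~\cite{zhi} are
inconsistent, so those two statements hold vacuously. For both we also prove a
bound under satisfiable conditions.

\inlsec{Contributions} The paper contains three results.
\begin{enumerate}
\item We reduce the six one-step quantitative rules to substitutions in one
two-sided comparison lemma.
\item We reduce the quantitative $k$-inductive rules to the one-step rules. For
the lower bound, a telescoping sum replaces $k$ auxiliary processes and a union
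bound.
\item We prove the corrected soundness theorem and show that each of its three
restrictions is needed.
\end{enumerate}

\noindent Complete proofs are in the Appendix. They use only basic integration
and calculus, and invoke no result of the cited papers. Our Theorem~$i$
corresponds to Theorem~$i$ in the arXiv version of~\cite{zhi}, which for
$i\le10$ we call \emph{rule~$i$}.

\section{Preliminaries}

All sets and functions are Borel, time horizons are nonnegative integers, and
$\one_E$ is the indicator of a set $E$. Inequalities between functions hold on
the whole state space unless a subset is named.

\subsection{DNN-controlled Systems}

We use the model of~\cite{zhi}. It has a state space $S\subseteq\Rset^n$, a
nonempty initial set $S_0\subseteq S$, a policy $\pi$, dynamics $f$, and a noise
distribution $\mu$ with support $W$. An unsafe set $S_u\subseteq S$ is disjoint
from $S_0$, and $C:=S\setminus S_u$ is the safe set.

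\inlsec{Trajectories} With independent noises $\delta_t\sim\mu$, the state
evolves by
\[
s_{t+1}=g(s_t,\delta_t),\qquad g(s,\delta):=f(s,\pi(s+\delta))\in S .
\]
A \emph{trajectory} is any such sequence with all $\delta_t\in W$.

\inlsec{Assumptions} In~\cite{zhi}, $S$ is compact, $f$ and $\pi$ are Lipschitz,
and $\mu$ has bounded support or independent coordinates. Our counterexamples
meet these assumptions. Our proofs of the ten rules hold for any Borel map $g$
and any noise distribution.

\subsection{The One-Step Expectation}

For $h:S\to\Rset$, put
\[
Ph(s):=\expv_{\delta\sim\mu}[h(g(s,\delta))].
\]
This is defined, possibly as $\pm\infty$, whenever the integrand is bounded above
or below. The operator $P$ is monotone and linear, and it fixes constants. For
$h\ge0$, Tonelli's theorem shows that $P^kh(s)$ is the expected value of $h$
after $k$ steps from $s$.

\section{Verification Problem and Our Approach}\label{sec:overview}

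\subsection{Problem Statement}

\begin{definition}[Qualitative and Quantitative Safety]
The system is \emph{almost-surely safe} if no trajectory from $S_0$ visits $S_u$.
Its \emph{safety probabilities} are
\[
q_T(s):=\mathbb{P}[s_0,\dots,s_T\in C\mid s_0=s],\qquad
q_\infty(s):=\mathbb{P}[s_t\in C\text{ for all }t\mid s_0=s].
\]
\end{definition}

The task is to deduce almost-sure safety, or bounds on $q_T$ and $q_\infty$, from
conditions on a certificate $B:S\to\Rset$. We need only the following facts:
\begin{equation}\label{eq:q}
q_0=\one_C,\qquad q_{T+1}=\one_C\,Pq_T,\qquad q_T\downarrow q_\infty .
\end{equation}
The recursion follows by fixing $\delta_0$ and integrating over
$\delta_1,\dots,\delta_T$. The limit holds because the events defining $q_T$
decrease to the event defining $q_\infty$.

\subsection{Overview of Our Approach}

\begin{lemma}[Two-Sided Comparison]\label{lem}
Let $\rho>0$, $d,w\ge0$ and $h:S\to\Rset$. Write $G_T:=\sum_{t=0}^{T-1}\rho^t$.
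For every $T$:
\begin{itemize}
\item[\upshape(L)] if $h\le w\one_C$, and $h\le\rho Ph+d$ on $C$, then
$h\le w\rho^Tq_T+dG_T$;
\item[\upshape(U)] if $h\ge w\one_C$, and $h\ge\rho Ph+d$ on $C$, then
$h\ge(w\rho^T+dG_T)\,q_T$.
\end{itemize}
\end{lemma}

\intuition Applying the monotone map $u\mapsto\one_C(\rho Pu+d)$ to $w\one_C$
exactly $T$ times gives $w\rho^Tq_T+d\sum_{t<T}\rho^tq_t$. Every $q_t$ in this
sum lies between $q_T$ and $1$.

\smallskip
Part (L) gives lower bounds on safety and part (U) gives upper bounds.
Table~\ref{tab:sub} lists all the substitutions that we make.

\begin{table}[ht]
\centering
\caption{The one-step quantitative rules as instances of Lemma~\ref{lem}.}
\label{tab:sub}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{cccccc}
\toprule
Theorem & Part & $h$ & $\rho$ & $d$ & $w$\\
\midrule
\ref{thm:2} & (L) & $1-B$ & $1$ & $0$ & $1$\\
\ref{thm:3} & (U) & $1-B$ & $\gamma$ & $1-\gamma$ & $0$\\
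\ref{thm:4} & (L) & $1-B/\lambda$ & $1$ & $c/\lambda$ & $1$\\
\ref{thm:5} & (L) & $1-B$ & $\alpha$ & $1-\alpha+\alpha\beta$ & $1$\\
\ref{thm:6} & (U) & $1+\beta-B$ & $1$ & $c$ & $1$\\
\ref{thm:7} & (U) & $e^{\theta B}$ & $e^{\theta\epsilon-\theta^2(b-a)^2/8}$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Qualitative and Quantitative Safety Rules}\label{sec:rules}

We state each rule with only the conditions that its proof needs. The further
conditions imposed in~\cite{zhi} are listed in Section~\ref{sec:sound}.

\subsection{Qualitative Safety}

\begin{theorem}[Almost-Sure Safety]\label{thm:1}
Let $\lambda\in(0,1]$. Suppose that $B\le0$ on $S_0$, $B>0$ on $S_u$, and
$B(g(s,\delta))\le(1-\lambda)B(s)$ on $S\times W$. Then the system is
almost-surely safe.
\end{theorem}

\intuition No trajectory leaves the set $\{B\le0\}$.

\subsection{Quantitative Safety over Infinite Time Horizon}

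\begin{theorem}[Infinite-Time Lower Bound]\label{thm:2}
If $B\ge\one_{S_u}$, and $PB\le B$ on $C$, then $q_\infty\ge1-B$.
\end{theorem}

\begin{theorem}[Infinite-Time Upper Bound]\label{thm:3}
Let $\gamma\in(0,1)$. If $0\le B\le1$, and $B\le\gamma PB$ on $C$, then
$q_\infty\le1-B$.
\end{theorem}

\intuition These are the limits of the finite-time estimates $q_T\ge1-B$ and
$(1-\gamma^T)q_T\le1-B$.

\subsection{Quantitative Safety over Finite Time Horizon}

\begin{theorem}[Linear Lower Bound]\label{thm:4}
Let $\lambda>0$ and $c\ge0$. If $B\ge\lambda\one_{S_u}$, and $PB-B\le c$ on $C$,
then $q_T\ge1-(B+cT)/\lambda$.
\end{theorem}

\begin{theorem}[Exponential Lower Bound]\label{thm:5}
Let $\alpha>0$ and $\beta\in\Rset$. If $B\ge\one_{S_u}$, and
$\alpha PB-B\le\alpha\beta$ on $C$, then
\[
q_T\ge
\begin{cases}
1-\alpha^{-T}B-\beta\sum_{t=0}^{T-1}\alpha^{-t}&\text{if }\beta\ge1-1/\alpha,\\[2pt]
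(1-\beta)^T(1-B)&\text{if }\beta<1-1/\alpha.
\end{cases}
\]
\end{theorem}

\intuition The first case is the requirement $d\ge0$ of Lemma~\ref{lem}. For
$\alpha\ne1$, its bound equals
$1-\frac{\alpha\beta}{\alpha-1}+(\frac{\alpha\beta}{\alpha-1}-B)\alpha^{-T}$,
which is asserted in~\cite{zhi} for both cases. The case distinction goes back to
Kushner~\cite{kushner}; see also~\cite{xue,chen}.

\begin{theorem}[Linear Upper Bound]\label{thm:6}
Let $\beta\in\Rset$ and $c\ge0$. If $B\le\beta+\one_{S_u}$, and $PB-B\ge c$ on
$C$, then
\[
q_T\le\frac{1+\beta-B}{1+cT}
\le\max\Big\{\frac12,\ 1+\beta-B-\frac{cT}2\Big\}.
\]
\end{theorem}

\intuition The drift $c$ is available only while the trajectory is safe, which at
each step has probability at least $q_T$. The bound asserted in~\cite{zhi} is the
second entry of the maximum.

\begin{theorem}[Exponential Upper Bound]\label{thm:7}
Let $\epsilon>0$ and $a<b$. Suppose that $a\le B(g(s,\delta))-B(s)\le b$ on
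$C\times W$, and that $B\ge0$ and $PB-B\le-\epsilon$ on $C$. If $T\ge1$ and
$\epsilon T\ge B(s_0)$, then
\[
q_T(s_0)\le\exp\Big(-\frac{2(\epsilon T-B(s_0))^2}{T(b-a)^2}\Big).
\]
\end{theorem}

\intuition Exponentiation turns the additive drift into a multiplicative one. The
restriction on $T$ is missing from the statement in~\cite{zhi}, although the
proof there assumes $\epsilon T>B(s_0)$.

\section{$k$-Inductive Safety Rules}\label{sec:k}

Fix an integer $k\ge1$.

\subsection{$k$-Inductive Rule for Qualitative Safety}

\begin{theorem}[$k$-Inductive Almost-Sure Safety]\label{thm:8}
Suppose that $B>0$ on $S_u$, and that $B(s_0),\dots,B(s_{k-1})\le0$ on every
trajectory from $S_0$. Suppose also that, on every trajectory from $S$, these $k$
inequalities imply $B(s_k)\le0$. Then the system is almost-surely safe.
\end{theorem}

\intuition The states from which $B$ must stay nonpositive for $k-1$ steps form
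an invariant set.

\subsection{$k$-Inductive Rules for Quantitative Safety}

\begin{theorem}[$k$-Inductive Lower Bound]\label{thm:9}
Let $c\ge0$. If $B\ge\one_{S_u}$, $PB-B\le c$ and $P^kB\le B$, then
$q_\infty\ge1-kB-k(k-1)c/2$.
\end{theorem}

\intuition The sum $B+PB+\dots+P^{k-1}B$ is an ordinary certificate for
Theorem~\ref{thm:2}.

\begin{theorem}[$k$-Inductive Upper Bound]\label{thm:10}
Let $\gamma\in(0,1)$. If $0\le B\le1$, and $B\le\gamma^kP^kB$ on $C$, then
$q_\infty\le1-B$. If moreover $B\le\epsilon'$ on $S_u$ for some $\epsilon'\ge0$,
then $B\le\epsilon'$ on all of $S$.
\end{theorem}

\intuition Inspecting only every $k$th state can only increase the safety
probability, so Theorem~\ref{thm:3} applies. The bound printed in~\cite{zhi} is
$1-kB-k(k-1)c/2$, under further conditions that contradict our second assertion.

\section{Soundness of Neural Barrier Certificates}\label{sec:sound}

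\subsection{Valid Certificates}

An NBC is \emph{valid} for rule $i$ if it satisfies the conditions of that rule
in~\cite{zhi}. These are the conditions on $B$ in our Theorem~$i$ together with
those in Table~\ref{tab:extra}. Validity does not involve the horizon $T$.

\begin{table}[ht]
\centering
\caption{Further conditions imposed in~\cite{zhi}.}\label{tab:extra}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{ll}
\toprule
Rules & Conditions\\
\midrule
2, 9 & $B\le\epsilon\le1$ on $S_0$\\
3, 10 & $B\ge\epsilon$ on $S_0$ and $B\le\epsilon'$ on $S_u$, with
$0\le\epsilon'<\epsilon\le1$\\
4 & $B\le\epsilon<\lambda$ on $S_0$, and $PB-B\le c$ on $S_u$\\
5 & $B\le\gamma<1$ on $S_0$\\
6 & $B\ge\alpha\one_{S_u}$, with $0<\beta<1$ and $\beta<\alpha<1+\beta$\\
7 & $K'\le B\le K<0$ on $S_u$\\
10 & $PB-B\ge c$, with $c\le0$\\
\bottomrule
\end{tabular}
\end{table}

Drift conditions are checked in~\cite{zhi} on a grid. Soundness does not depend
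on how validity is established, but we include the basic test for completeness.

\begin{theorem}[Grid Validation]\label{thm:11}
Let $f,\pi,B$ have Lipschitz constants $L_f,L_\pi,L_B$ in the $1$-norm. Suppose
that every point of $C$ is within distance $\tau$ of a point of $N\subseteq S$.
If $PB-B\le-\tau L_B(1+L_f(1+L_\pi))$ on $N$, then $PB\le B$ on $C$.
\end{theorem}

\intuition This is the Lipschitz estimate of~\cite{zhi}. We make the covering
hypothesis explicit because the safe points of a grid for $S$ need not cover $C$.

\subsection{The Soundness Theorem}

\begin{theorem}[Soundness]\label{thm:sound}
An NBC valid for rule 1 or 8 certifies almost-sure safety. For an NBC valid for
any other rule, the bound printed in~\cite{zhi} holds at every $s_0\in S_0$
whenever its formula is defined, except possibly in these cases:
\begin{itemize}
\item[\upshape(a)] rule 5, when $0\le\beta<1-1/\alpha$;
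\item[\upshape(b)] rule 6, when the printed bound is less than $1/2$;
\item[\upshape(c)] rule 7, when $\epsilon T<B(s_0)$.
\end{itemize}
\end{theorem}

In cases (a) and (b), Theorems~\ref{thm:5} and~\ref{thm:6} give a correct bound
from the same certificate.

\section{Evaluation}\label{sec:eval}

We examine whether the exceptions are needed and what the proof saves.

\subsection{Necessity of the Exceptions}

\begin{proposition}[Counterexamples]\label{prop}
There is a finite-state system with a valid NBC that violates the printed bound
\begin{itemize}
\item[\upshape(a)] of rule 5, for every $\alpha>0$ and $\beta$ with
$0\le\beta<1-1/\alpha$;
\item[\upshape(b)] of rule 6, with that bound equal to any prescribed $v<1/2$;
\item[\upshape(c)] of rule 7, for every $\epsilon>0$, $T\ge1$ and prescribed value
$B(s_0)>\epsilon T$.
\end{itemize}
Moreover, rule 10 becomes false if its condition $B\le\epsilon'$ on $S_u$ is
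deleted.
\end{proposition}

\intuition The original proofs of rules 5 and 6 keep applying the drift condition
after the process has stopped, when its drift is zero. The original proof of
rule~10 counts one terminal value $k$ times.

\subsection{Comparison with Earlier Proofs}

\begin{table}[ht]
\centering
\caption{The simplest earlier arguments known to us, and their replacements.}
\label{tab:cmp}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lp{6.7cm}p{3.4cm}}
\toprule
Rules & Earlier argument & Here\\
\midrule
2, 4, 5 & Induction on value functions~\cite{laurenti,chen} & Substitution in (L)\\
3 & Fixed-point theory~\cite{urabe,takisaka} or optional stopping~\cite{zhi}
  & Substitution in (U)\\
6 & A frozen auxiliary system and telescoping, for a related bound~\cite{xue}
  & Substitution in (U)\\
7 & A compensated stopped process and Hoeffding's inequality for
  supermartingales~\cite{chatterjee,zhi}
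  & Substitution in (U), with a one-variable estimate\\
9 & $k$ sampled processes, Ville's inequality and a union
  bound~\cite{anand,zhi,oumer} & Theorem~\ref{thm:2} for a sum\\
\bottomrule
\end{tabular}
\end{table}

A proof assembled from the arguments in Table~\ref{tab:cmp} passes from local
conditions to whole trajectories in five different ways. Ours does so once, in
Lemma~\ref{lem}. The one-variable estimate for rule~7 is Hoeffding's lemma, which
the earlier argument also needs as part of Hoeffding's inequality. We prove it
where it is used.

The saving lies in the upper bounds, in the $k$-inductive bounds, and in their
sharing one induction with the lower bounds. We claim none for the qualitative
rules, or for rule 2 or 4 taken alone, each of which already had a proof by one
short induction.

\section{Related Work}

\inlsec{Barrier Certificates for Stochastic Systems}
The lower bounds descend from Kushner~\cite{kushner}, Prajna et
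al.~\cite{prajna}, and Steinhardt and Tedrake~\cite{steinhardt}.
Theorem~\ref{thm:3} is the $\gamma$-scaled rule of Urabe et al.~\cite{urabe},
developed further by Takisaka et al.~\cite{takisaka}. Theorem~\ref{thm:7} is a
concentration bound in the form used by Chatterjee et al.~\cite{chatterjee}, and
Theorem~\ref{thm:9} is due to Anand et al.~\cite{anand}.

\inlsec{Dynamic Programming and Comparison Arguments}
Recursion~\eqref{eq:q} is standard~\cite{abate}. The closest proofs to ours are
those of Laurenti and Lahijanian~\cite{laurenti} and Chen et al.~\cite{chen}. Up
to a change of variable, part (L) is the bound of~\cite[Theorem~1 and
Remark~1]{chen}. The change of $\alpha$ in the second case of
Theorem~\ref{thm:5} is taken from~\cite{xue,chen}. Part (U) is in the tradition of
drift comparison theorems for Markov chains~\cite{meyn}, and bounds of the same
kind with $\rho\ge1$ appear in~\cite[Theorem~2]{xue}. Xue et al.~\cite{refined}
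obtain upper bounds by reversing the induction of~\cite{chen}, under an additional
horizon-dependent condition on the unsafe set. We keep the probabilities $q_t$ in
the comparison function until the last step, so the reversal needs no such
condition.

\inlsec{Transformations of Certificates}
The exponential estimate is Hoeffding's~\cite{hoeffding}, and we give its usual
proof by a change of measure. Wang et al.\ use exponential certificates for
termination times~\cite{wang20}, and combine Hoeffding's lemma with fixed-point
reasoning for assertion violations~\cite{wang21}. Our substitution for rule~7
follows the same idea. Summing iterates to turn a multi-step decrease into a
one-step decrease is a familiar device for Lyapunov functions; see, for example,
Ahmadi and Parrilo~\cite{ahmadi}. We apply it to rule~9.

\section{Conclusion and Future Work}

The corrected soundness theorem follows from set invariance and one two-sided
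comparison lemma. The proof also identifies the conditions of~\cite{zhi} that are
redundant or inconsistent. We have run no synthesis experiments, and it remains
to be seen whether removing these conditions makes NBCs easier to train.

\begin{thebibliography}{99}

\bibitem{abate}
Abate, A., Prandini, M., Lygeros, J., Sastry, S.: Probabilistic reachability and
safety for controlled discrete time stochastic hybrid systems. Automatica
\textbf{44}(11), 2724--2734 (2008)

\bibitem{ahmadi}
Ahmadi, A.A., Parrilo, P.A.: Non-monotonic Lyapunov functions for stability of
discrete time nonlinear and switched systems. In: CDC'08. IEEE (2008)

\bibitem{anand}
Anand, M., Murali, V., Trivedi, A., Zamani, M.: $k$-inductive barrier
certificates for stochastic systems. In: HSCC'22. pp. 12:1--12:11. ACM (2022)

\bibitem{chatterjee}
Chatterjee, K., Fu, H., Novotn\'y, P., Hasheminezhad, R.: Algorithmic analysis of
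qualitative and quantitative termination problems for affine probabilistic
programs. In: POPL'16. pp. 327--342. ACM (2016)

\bibitem{chen}
Chen, Y., Li, S., Yin, X.: On the construction of barrier certificates: A dynamic
programming perspective. arXiv:2507.17222 (2025)

\bibitem{hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables.
J. Amer. Statist. Assoc. \textbf{58}(301), 13--30 (1963)

\bibitem{kushner}
Kushner, H.J.: Stochastic Stability and Control. Academic Press (1967)

\bibitem{laurenti}
Laurenti, L., Lahijanian, M.: A unifying perspective for safety of stochastic
systems: From barrier functions to finite abstractions. arXiv:2310.01802 (2023)

\bibitem{meyn}
Meyn, S.P., Tweedie, R.L.: Markov Chains and Stochastic Stability. Springer (1993)

\bibitem{oumer}
Oumer, M.A., Murali, V., Zamani, M.: $k$-inductive and interpolation-inspired
barrier certificates for stochastic dynamical systems. arXiv:2504.15412 (2025)

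\bibitem{prajna}
Prajna, S., Jadbabaie, A., Pappas, G.J.: A framework for worst-case and
stochastic safety verification using barrier certificates. IEEE Trans. Automat.
Contr. \textbf{52}(8), 1415--1428 (2007)

\bibitem{steinhardt}
Steinhardt, J., Tedrake, R.: Finite-time regional verification of stochastic
non-linear systems. Int. J. Robotics Res. \textbf{31}(7), 901--923 (2012)

\bibitem{takisaka}
Takisaka, T., Oyabu, Y., Urabe, N., Hasuo, I.: Ranking and repulsing
supermartingales for reachability in probabilistic programs. In: ATVA'18.
pp. 476--493. Springer (2018)

\bibitem{urabe}
Urabe, N., Hara, M., Hasuo, I.: Categorical liveness checking by corecursive
algebras. In: LICS'17. pp. 1--12. IEEE (2017)

\bibitem{wang21}
Wang, J., Sun, Y., Fu, H., Chatterjee, K., Goharshady, A.K.: Quantitative
analysis of assertion violations in probabilistic programs. arXiv:2011.14617
(2020)

\bibitem{wang20}
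Wang, J., Sun, Y., Fu, H., Huang, M., Goharshady, A.K., Chatterjee, K.:
Concentration-bound analysis for probabilistic programs and probabilistic
recurrence relations. arXiv:2008.00425 (2020)

\bibitem{xue}
Xue, B.: Finite-time safety and reach-avoid verification of stochastic
discrete-time systems. arXiv:2404.18118 (2024)

\bibitem{refined}
Xue, B., Ong, C.H.L., Wagner, D., Wang, P.: Refined barrier conditions for
finite-time safety and reach-avoid guarantees in stochastic systems.
arXiv:2509.18518 (2025)

\bibitem{zhi}
Zhi, D., Wang, P., Liu, S., Ong, L., Zhang, M.: Unifying qualitative and
quantitative safety verification of DNN-controlled systems. In: CAV'24. Springer
(2024). Technical report: arXiv:2404.01769

\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof for Section~\ref{sec:overview}}

\begin{proof}[of Lemma~\ref{lem}]
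Put $u_T:=w\rho^Tq_T+d\sum_{t<T}\rho^tq_t$. By~\eqref{eq:q},
\[
u_0=w\one_C,\qquad u_{T+1}=\one_C\,(\rho Pu_T+d).
\]
In case (L) we have $h\le u_0$. If $h\le u_T$, then $h\le\rho Ph+d\le u_{T+1}$ on
$C$, and $h\le0=u_{T+1}$ on $S_u$. Hence $h\le u_T$ for all $T$. In case (U),
reversing these inequalities gives $h\ge u_T$. Both claims now follow from
$q_T\le q_t\le1$ for $t<T$. \qed
\end{proof}

\section{Proofs for Section~\ref{sec:rules}}

The parameters $\rho,d,w$ are those of Table~\ref{tab:sub}.

\begin{proof}[of Theorem~\ref{thm:1}]
The set $\{B\le0\}$ contains $S_0$ and misses $S_u$. It is invariant because
$1-\lambda\ge0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:2}]
We have $h:=1-B\le\one_C$, and $h\le Ph$ on $C$. By (L), $h\le q_T$. Let
$T\to\infty$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:3}]
We have $h:=1-B\ge0$, and $h\ge\gamma Ph+1-\gamma$ on $C$. By (U),
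$h\ge(1-\gamma^T)q_T$. Let $T\to\infty$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:4}]
We have $h:=1-B/\lambda\le\one_C$, and $h\le Ph+c/\lambda$ on $C$. By (L),
$h\le q_T+cT/\lambda$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:5}]
We have $h:=1-B\le\one_C$, and $h\le\alpha Ph+d$ on $C$ with
$d=1-\alpha+\alpha\beta$. In the first case $d\ge0$, so (L) gives
\[
1-B\le\alpha^Tq_T+(1-\alpha^T)+\alpha\beta G_T .
\]
Solving for $q_T$ gives the claim. In the second case,
$PB\le B/\alpha+\beta\le(1-\beta)B+\beta$ on $C$. We may therefore replace
$\alpha$ by $1/(1-\beta)>0$. Then $d=0$, and (L) gives
$1-B\le(1-\beta)^{-T}q_T$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:6}]
We have $h:=1+\beta-B\ge\one_C$, and $h\ge Ph+c$ on $C$. By (U),
$q_T\le y:=h/(1+cT)$. Wherever $y\ge1/2$, we have $y=h-cTy\le h-cT/2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:7}]
Let $L:=b-a$. For $s\in C$, put $D:=B(g(s,\delta))-B(s)\in[a,b]$ and
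$\psi(\theta):=\log\expv[e^{\theta D}]$. Then $\psi(0)=0$ and
$\psi'(0)\le-\epsilon$. Differentiating twice shows that $\psi''(\theta)$ is the
variance of $D$ under the probability measure
$e^{\theta D-\psi(\theta)}\mu(\mathrm{d}\delta)$. This is at most the mean square
distance of $D$ from $(a+b)/2$, and hence at most $L^2/4$. Thus
$\psi(\theta)\le-\theta\epsilon+\theta^2L^2/8$ for $\theta\ge0$.

Consequently $h:=e^{\theta B}\ge\one_C$ satisfies
$h\ge e^{\theta\epsilon-\theta^2L^2/8}Ph$ on $C$. By (U),
\[
q_T(s_0)\le\exp\big(-\theta(\epsilon T-B(s_0))+T\theta^2L^2/8\big).
\]
Take $\theta=4(\epsilon T-B(s_0))/(TL^2)\ge0$. \qed
\end{proof}

\section{Proofs for Section~\ref{sec:k}}

\begin{proof}[of Theorem~\ref{thm:8}]
Let $I$ be the set of states from which every trajectory has $B\le0$ at times
$0,\dots,k-1$. It contains $S_0$ and misses $S_u$. Every trajectory from $I$ also
has $B\le0$ at time $k$, so every successor of a state in $I$ lies in $I$. \qed
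\end{proof}

\begin{proof}[of Theorem~\ref{thm:9}]
Iterating $PB\le B+c$ gives $0\le P^iB\le B+ic$. Hence
$V:=\sum_{i=0}^{k-1}P^iB$ satisfies $\one_{S_u}\le V\le kB+k(k-1)c/2$. Also
$PV=V+P^kB-B\le V$. Theorem~\ref{thm:2} gives $q_\infty\ge1-V$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:10}]
The system $s_0,s_k,s_{2k},\dots$ has one-step expectation $P^k$ and safety
probability at least $q_\infty$. Applying Theorem~\ref{thm:3} to it gives the
first claim. For the second, $m:=\sup_SB\in[0,1]$ satisfies
$m\le\max\{\epsilon',\gamma^km\}$, which forces $m\le\epsilon'$. \qed
\end{proof}

\section{Proofs for Section~\ref{sec:sound}}

\begin{proof}[of Theorem~\ref{thm:11}]
Each map $g(\cdot,\delta)$ has Lipschitz constant $L_f(1+L_\pi)$. Hence $PB-B$
has Lipschitz constant $L_B(1+L_f(1+L_\pi))$. Compare its value at $s\in C$ with
its value at a point of $N$ within distance $\tau$. \qed
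\end{proof}

\begin{proof}[of Theorem~\ref{thm:sound}]
Outside (a)--(c), Theorems~\ref{thm:1}--\ref{thm:9} give the printed conclusions
in all but two situations. In neither does a valid NBC exist. The first is rule~5
with $\beta<\min\{0,1-1/\alpha\}$. There $B(s_0)<1$, so Theorem~\ref{thm:5} would
give $1\ge(1-\beta)^T(1-B(s_0))\to\infty$. The second is rule~10, where
Theorem~\ref{thm:10} would give $\epsilon\le B(s_0)\le\epsilon'<\epsilon$. \qed
\end{proof}

\begin{remark}
For $k=1$, the last step shows that the printed conditions of rule~3 are
inconsistent too. Theorem~\ref{thm:3} proves the bound of that rule without the
conflicting conditions.
\end{remark}

\section{Counterexamples for Section~\ref{sec:eval}}

This section is not used in the proof of soundness.

\begin{proof}[of Proposition~\ref{prop}]
Every finite Markov chain is a system in the sense of~\cite{zhi}. To see this,
take its states to be real numbers, and draw a random map $\sigma:S\to S$ by
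choosing a successor of each state independently. Label the possible maps
$\sigma_\delta$ by distinct reals $\delta$, and let $\mu$ be the law of the label.
Let $\pi$ be the identity. For actions $a\in S\cup(S+W)$, put
$f(s,a):=\sigma_{a-s}(s)$ if $a-s\in W$, and $f(s,a):=s$ otherwise. Functions on
finite sets are Lipschitz, and a ReLU network can interpolate any $B$ on $S$. It
therefore suffices to describe chains. Each has one initial state $x_0$ and one
unsafe state $x_u$, which is absorbing.

\smallskip\noindent(a)
Here $\alpha>1$ and $r:=\alpha\beta/(\alpha-1)\in[0,1)$. Choose $x\in(r,1)$ and
put $p:=x/\alpha+\beta=r+(x-r)/\alpha\in(r,1)$. From $x_0$, move to $x_u$ with
probability $p$, and otherwise to a safe absorbing state $z$. The values
$B(x_0)=x$, $B(z)=0$ and $B(x_u)=1$ are valid for rule~5. We have
$q_2(x_0)=1-p$, but the printed lower bound is $1-r-(x-r)/\alpha^2>1-p$.

\smallskip\noindent(b)
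Put $\ell:=2-2v>1$. For an integer $T>\ell$, let $c:=\ell/T$, $\beta:=1-1/T$ and
$\alpha:=1$. Take safe states $x_0,\dots,x_T$, and set
\[
h_0:=1,\qquad h_t:=\min\{1+\beta,\ 1+c(T-t)\}\quad(1\le t\le T).
\]
From $x_t$ with $t<T$, move to $x_{t+1}$ with probability
$(h_t-c)/h_{t+1}\in(0,1]$, and otherwise to $x_u$. From $x_T$, move to $x_u$. Put
$B(x_t):=1+\beta-h_t$ and $B(x_u):=1+\beta$. Then $PB-B$ equals $c$ at
$x_0,\dots,x_{T-1}$ and equals $1>c$ at $x_T$, so $B$ is valid for rule~6. The
printed bound at $x_0$ is $1-\ell/2=v$.

Since $h_0=h_T$, we have $q_T(x_0)=\prod_{t<T}(1-c/h_t)$. Its logarithm is
$-\sum_{t<T}c/h_t+O(1/T)$. Convergence of Riemann sums gives, as $T\to\infty$,
\[
q_T(x_0)\longrightarrow
\exp\Big(-\int_0^\ell\frac{\mathrm{d}y}{\min\{2,1+y\}}\Big)
=\tfrac12e^{v-1/2}\ge\tfrac12\big(v+\tfrac12\big)>v .
\]
The printed bound therefore fails for large $T$.

\smallskip\noindent(c)
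Let $B$ decrease deterministically by $\epsilon$ at each step from its prescribed
initial value, and let $x_u$ be the first state at which it is negative. This is
valid for rule~7 with $[a,b]=[-\epsilon,0]$ and $K'=K=B(x_u)$. Since
$B(x_0)>\epsilon T$, we have $q_T(x_0)=1$. The printed upper bound is less
than~$1$.

\smallskip
Finally, let $x_0$ move to $x_u$ surely. Take $k=2$, $c=0$,
$B(x_0)=\gamma^2=\epsilon=3/4$ and $B(x_u)=1$. Every condition of rule~10 holds
except $B\le\epsilon'$ on $S_u$, and the printed upper bound is $-1/2$. \qed
\end{proof}

\end{document}
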